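\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\setlist{nosep}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{asp}{Assumption}

\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bX}{\bm{X}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
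\newcommand{\fR}{\mathfrak{R}}
\newcommand{\beeta}{\bm{\eta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}

\title{\bf A Short Proof of Asymptotic Normality for Sparse Multi-Stage Stationary Treatment Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-stage stationary treatment policy applies one randomized decision rule at every stage. Gao, Liu and Zeng estimate a sparse policy of this kind from an augmented inverse probability weighted loss, and their main theorem states that a one-step correction of each coefficient is asymptotically normal. We give a short, direct proof. A single concentration lemma controls the loss and its first two derivatives, and the argument is then deterministic until the scalar central limit theorem is applied. The estimator, the conclusion and the sparsity condition $s\log d/\sqrt n\to0$ are unchanged. The sample is not split, and the working models may be misspecified and converge arbitrarily slowly. The printed hypotheses, however, are not sufficient. We state three conditions that stand for steps taken without justification in the original proof, and we show by counterexamples that the theorem is false if any one of them is omitted.
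\end{abstract}

\section{Introduction}

A treatment policy turns the features of a patient into a treatment recommendation. In mobile health and in the care of chronic disease, the same variables are measured repeatedly, so it is natural to use one randomized rule at all decision times. \citet{gao2025} call such a rule a multi-stage stationary treatment policy (MSTP). When the features are numerous, one would like a sparse rule together with a confidence interval for each coefficient.

Two lines of work supply the ingredients. The value of a policy can be estimated from data collected under another policy by augmented inverse probability weighting \citep{jiang2016,thomas2016,kallus2020}. The bias caused by an $L_1$ penalty can be removed from one coordinate by a single Newton step \citep{zhang2014,vandegeer2014,javanmard2014,ning2017}. \citet{liang2022} used the second idea for single-stage treatment rules.

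\citet{gao2025}, henceforth GLZ, combined the two ideas for MSTPs. Their Theorem~3.2 asserts asymptotic normality of the one-step estimator. Its proof, the only one we know of, passes through nine lemmas. It uses pathwise derivatives in the nuisance functions, bracketing numbers and the restricted strong convexity results of \citet{chernozhukov2018plug}, and it ends by invoking a general theorem of \citet{ning2017}.

This paper makes two contributions.
(1) We prove the theorem from three short lemmas. The only outside results needed are four standard inequalities for independent variables and the Lindeberg theorem. The simplification has two sources. The expected loss does not depend on the nuisance functions, so one contraction argument handles them together with the policy parameter. Also, in a suitable norm, one bound on the Hessian, inequality~\eqref{equ:key}, serves as the restricted eigenvalue condition, the smoothness condition and the consistency of the estimated information.
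(2) We show that the theorem cannot be proved exactly as printed, because it is false in that form. The original proof tacitly uses a bound on the complexity of the nuisance class, the closeness of a global minimizer to the target, and the domination of third derivatives by the Hessian. We state a condition for each, as Assumptions~\ref{asp:complex}--\ref{asp:design}, and prove that none of the three can be deleted.

The tools are not new. Analyzing an $L_1$-penalized estimator by its basic inequality and a contraction bound is standard, also for nonconvex losses \citep{vandegeer2008,buhlmann2011}. \citet{mei2018} studied uniform convergence of gradients and Hessians, and \citet{foster2018} obtained it for gradients from the vector contraction inequality of \citet{maurer2016}. \citet{belloni2018} used contraction for debiased estimators in index models. That a Lasso solution satisfies the Dantzig constraint is a familiar observation \citep{bickel2009}, used for a purpose similar to ours by \citet{chernozhukov2018auto}. Our final expansion is the usual one for a one-step estimator.

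Section~\ref{sec:method} recalls the model and the estimator. Section~\ref{sec:theory} states the assumptions and the theorem. Section~\ref{sec:examples} presents the counterexamples, and Section~\ref{sec:discussion} comments on the scope of the result. All proofs are in Appendix~\ref{sec:proofs}.

\section{Methodology}\label{sec:method}

The model and the estimator in this section are those of GLZ. The data are $n$ independent copies $\bD_1,\dots,\bD_n$ of a trajectory $\bD=(\bX_t,A_t,R_t)_{t=1}^T$, with features $\bX_t\in\bbR^d$, $d\ge2$, treatments $A_t\in\{-1,1\}$ and rewards $R_t\in\bbR$. Given the history $\bH_t$ up to and including $\bX_t$, treatment $a$ is assigned with known probability $\mu_t(a\mid\bH_t)$. For $\btheta=(\theta_0,\bxi)\in\bbR\times\bbR^d$ with $\bxi=(\theta_1,\dots,\theta_d)$, define the policy
\[
\pi^{\btheta}(a\mid\bx)=\bigl[1+\exp\{-a(\theta_0+\bxi^\top\bx)/\tau\}\bigr]^{-1}.
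\]
Its value $V(\btheta)$ is the expected total reward when it is followed at every stage. Let $\btheta^*=(\theta_0^*,\bxi^*)$ maximize $V$ over $\norm{\btheta}_2\le1$. The dimension $d$ and the law of $\bD$ may change with $n$. The horizon $T$, the scale $\tau>0$ and the constants in all assumptions do not.

\begin{asp}[Sequential ignorability]\label{asp:ign}
Given $\bH_t$, the treatment $A_t$ is independent of the future potential outcomes.
\end{asp}
\begin{asp}[Consistency]
Each observed outcome equals the potential outcome under the treatments received.
\end{asp}
\begin{asp}[Positivity]
For some $p_0>0$, $\mu_t(a\mid\bH_t)\ge p_0$ for all $a$ and $t$.
\end{asp}

\subsection{The Penalized Estimator of the Policy Parameter}

Let $\rho_0=1$ and $\rho_t=\prod_{k\le t}\pi^{\btheta}(A_k\mid\bX_k)/\mu_k(A_k\mid\bH_k)$. For bounded working $Q$-functions $\beeta=(\eta_1,\dots,\eta_T)$, the loss of one trajectory is
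\[
l(\btheta,\beeta)=-\sum_{t=1}^T\Bigl[\rho_t\{R_t-\eta_t(\bX_t,A_t)\}+\rho_{t-1}\sum_{a=\pm1}\pi^{\btheta}(a\mid\bX_t)\,\eta_t(\bX_t,a)\Bigr].
\]
Write $P_n$ for the sample average and $P$ for the expectation over $\bD$ with all other arguments fixed, and put $\ell=P_nl$. The two terms containing $\eta_t$ cancel in conditional expectation given $\bH_t$, and $P(\rho_tR_t)$ is the mean of $R_t$ under $\pi^{\btheta}$. Hence
\begin{equation}\label{equ:unbiased}
P\,l(\btheta,\beeta)=-V(\btheta)\qquad\text{for every }\btheta\text{ and }\beeta.
\end{equation}
With $\hat\beeta$ fitted on the same sample, the sparse estimator is
\begin{equation}\label{equ:lasso}
\hat\btheta=(\hat\theta_0,\hat\bxi)\in\argmin_{\norm{\btheta}_2\le1}\bigl\{\ell(\btheta,\hat\beeta)+\lambda_{\btheta}\norm{\btheta}_1\bigr\}.
\end{equation}

GLZ take $\btheta^*$ and $\hat\btheta$ to be unit vectors, and they differentiate in $\bxi$ after substituting $\theta_0=\pm(1-\norm{\bxi}_2^2)^{1/2}$. Their one-step estimator is defined through these derivatives. We keep this standing convention, requiring $\norm{\hat\btheta}_2=1$ only with probability tending to one. It can also be enforced by minimizing \eqref{equ:lasso} over the sphere, which changes nothing in our proof. Below, $\nabla$ always denotes differentiation in $\bxi$ along the sphere.

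\subsection{The One-Step Estimator}

Fix $j\in\{1,\dots,d\}$, and let the subscript $-j$ select the other coordinates of $\bbR^d$. Put $\hat\Jb=\nabla^2\ell(\hat\btheta,\hat\beeta)$ and choose
\begin{equation}\label{equ:dantzig}
\hat\bv\in\argmin\bigl\{\norm{\bv}_1:\ v_j=1,\ \norm{(\hat\Jb\bv)_{-j}}_\infty\le\lambda_{\bw}\bigr\}.
\end{equation}
Thus $-\hat\bv_{-j}$ is the Dantzig estimator $\hat\bw_j$ of GLZ. The one-step estimator is
\[
\tilde\theta_j=\hat\theta_j-\hat\bv^\top\nabla\ell(\hat\btheta,\hat\beeta)/\hat I_j,\qquad \hat I_j=(\hat\Jb\hat\bv)_j.
\]
It may be given any value when these expressions are undefined.

Let $\bar\beeta$ be the deterministic limit of $\hat\beeta$, which need not consist of the true $Q$-functions. Set $\Ib^*=P\nabla^2l(\btheta^*,\bar\beeta)$ and $\bSigma^*=\Var\{\nabla l(\btheta^*,\bar\beeta)\}$. Define $\bw^*=(\Ib^*_{-j,-j})^{-1}\Ib^*_{-j,j}$, and let $\bv^*$ have $v^*_j=1$ and $\bv^*_{-j}=-\bw^*$. Finally, put
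\[
I_j^*=\Ib^*_{jj}-\Ib^*_{j,-j}\bw^*,\qquad\sigma_j^*=\bv^{*\top}\bSigma^*\bv^*.
\]
The partial information $I_j^*$ is written $I^*_{\theta_j|\bm\nu_j}$ by GLZ.

\section{Theoretical Results}\label{sec:theory}

Write $s=\norm{\btheta^*}_0+\norm{\bw^*}_0$ and $\lambda=\sqrt{\log d/n}$. Let $\btheta(\bxi)$ be the unit vector $(\theta_0,\bxi)$ whose intercept has the sign of $\theta_0^*$. The next four assumptions complete the list of GLZ and carry their numbers.

\begin{asp}\label{asp:bound}
There are $r,z,u>0$ such that $\abs{R_t}\le r$, $\norm{\bX_t}_\infty\le z$ and $\abs{\bv^{*\top}\bX_t}\le z$ for all $t$, and $\abs{\theta_0^*}\ge u$.
\end{asp}

\begin{asp}\label{asp:rate}
We have $s\log d/\sqrt n\to0$ and $\bbP(\hat\beeta\in\cH_n)\to1$. Here $\cH_n$ is the set of working models with $\abs{\eta_t}\le r$ and $\norm{\eta_t-\bar\eta_t}_{L_2(P)}\le\delta_n$ for all $t$, and $\delta_n\to0$.
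\end{asp}

\begin{asp}\label{asp:concave}
There are $\kappa,R_0>0$ such that $V(\btheta^*)-V(\btheta(\bxi))\ge\frac\kappa2\norm{\bxi-\bxi^*}_2^2$ whenever $\norm{\bxi-\bxi^*}_2\le R_0$.
\end{asp}

\begin{asp}\label{asp:sigma}
The matrix $\bSigma^*$ is finite, and positive definite uniformly in $n$.
\end{asp}

The gradient term in GLZ's form of Assumption~\ref{asp:concave} vanishes at the maximizer, so we have left it out. Like GLZ, we use Assumption~\ref{asp:sigma} to keep $\sigma_j^*$ away from zero, and we use it for nothing else.

We now state the three conditions missing from the printed theorem. Let $\epsilon_1,\dots,\epsilon_n$ be independent random signs, independent of the data. Function classes are taken to be pointwise measurable.

\begin{asp}[Complexity]\label{asp:complex}
There are deterministic classes $\cF_n\subset\cH_n$ containing $\bar\beeta$ such that $\bbP(\hat\beeta\in\cF_n)\to1$ and
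\[
\fR_n:=\sum_{t=1}^T\sum_{a=\pm1}\bbE\sup_{\beeta\in\cF_n}\frac1{\sqrt n}\sum_{i=1}^n\epsilon_i(\eta_t-\bar\eta_t)(\bX_{i,t},a)\longrightarrow0.
\]
\end{asp}

\begin{asp}[Separation]\label{asp:sep}
For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $V(\btheta)\le V(\btheta^*)-c_\varepsilon$ for all unit vectors $\btheta$ with $\norm{\btheta-\btheta^*}_2\ge\varepsilon$.
\end{asp}

\begin{asp}[Design]\label{asp:design}
There is $K$ such that $\bbE(\bh^\top\bX_t)^2\le K(\bh^\top\Ib^*\bh+\norm{\bh}_1^2/s)$ for all $\bh\in\bbR^d$ and all $t$.
\end{asp}

Assumption~\ref{asp:complex} replaces the step in which GLZ bound the $\varepsilon$-covering number of $\cH_n$ by a multiple of $\delta_n/\varepsilon$, a bound that Assumption~\ref{asp:rate} does not imply. It places no rate on $\delta_n$. If the working models have $L_2(P)$ bracketing entropy $O(\varepsilon^{-\alpha})$ with $\alpha<2$, it holds for every $\delta_n\to0$ \citep[Lemma~19.36]{vandervaart1998}. For a linear model in $d'\ge2$ bounded basis functions, it holds when the coefficients have $L_1$ error $o_{\bbP}(1/\sqrt{\log d'})$, by inequality (iii) in Appendix~\ref{sec:mainproof}.

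Assumption~\ref{asp:sep} is the usual condition of a well-separated maximum. For a fixed law it says only that the maximizer on the sphere is unique. GLZ apply local concavity at $\hat\bxi$ without showing that $\hat\bxi$ lies in the neighborhood where it holds. We use separation only to fill this step.

Assumption~\ref{asp:design} is automatic if $s$ is bounded, and also if the matrices $\bbE\bX_t\bX_t^\top$ have bounded eigenvalues. GLZ infer from boundedness of the variables that third derivatives of the loss are dominated by its Hessian. That inference fails for this loss, whose Hessian averages terms of both signs. We use the assumption only to obtain such a bound, namely \eqref{equ:third}.

As in GLZ, both tuning parameters have order $\lambda$. We make explicit that their constants must be large enough:
\begin{equation}\label{equ:tuning}
\lambda_{\btheta}\ge M\lambda,\qquad\lambda_{\bw}\ge M\lambda_{\btheta},\qquad\lambda_{\bw}=O(\lambda),
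\end{equation}
where $M\ge1$ is a sufficiently large constant, determined by $T$, $\tau$ and the constants in the assumptions.

\begin{lem}\label{lem:rate}
Under Assumptions~\ref{asp:ign}--\ref{asp:design} and \eqref{equ:tuning}, the error $\bDelta=\hat\bxi-\bxi^*$ satisfies $\norm{\bDelta}_1=O_{\bbP}(s\lambda)$ and $\bDelta^\top\Ib^*\bDelta=O_{\bbP}(s\lambda^2)$.
\end{lem}

The errors made in the one-step correction are of second order. They have size $s\lambda^2$, which is $o(n^{-1/2})$ by Assumption~\ref{asp:rate}.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{asp:ign}--\ref{asp:design} and \eqref{equ:tuning},
\begin{equation}\label{equ:clt}
\sqrt n\,(\tilde\theta_j-\theta_j^*)\,I_j^*/\sigma_j^{*1/2}\Rightarrow N(0,1).
\end{equation}
\end{thm}

The dimension may be fixed, or $\log d$ may grow at any rate $o(\sqrt n/s)$. The working models affect the limit only through $\bar\beeta$, which enters $\sigma_j^*$.

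\section{Counterexamples}\label{sec:examples}

In this section we show that the added conditions are not artifacts of our argument.

\begin{prp}\label{prp:counter}
For each of Assumptions~\ref{asp:complex}, \ref{asp:sep} and~\ref{asp:design}, there is an example in which the other nine assumptions and the unit-norm convention hold, but \eqref{equ:clt} fails for tuning parameters satisfying \eqref{equ:tuning}, however large $M$ is. In particular, Assumptions~\ref{asp:ign}--\ref{asp:sigma} do not imply \eqref{equ:clt}.
\end{prp}

All three examples have $T=1$ and $j=1$, and we drop the stage index. The treatment is a fair sign independent of $\bX$, the reward is $R=A\,b(\bX)$, the working model $\eta(\bx)$ does not depend on the treatment, and $\bar\eta=0$. With $\psi(y)=\tanh\{y/(2\tau)\}$,
\begin{equation}\label{equ:onestage}
l(\btheta,\eta)=-A\,b(\bX)-\{b(\bX)-A\eta(\bX)\}\,\psi(\theta_0+\bxi^\top\bX),\qquad V(\btheta)=\bbE\,b(\bX)\psi(\theta_0+\bxi^\top\bX).
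\end{equation}
Let $\bU$ be uniform on $[-1,1]^d$, and put $V_U(\btheta)=\bbE\tanh(\theta_0+\bxi^\top\bU)$.

\paragraph{Scenario 1: an overfitted working model.}
Take $d=2$, $\tau=1/2$, $\bX=\bU$ and $b=1$. Let $\hat\eta(\bX_i)=n^{-1/4}A_iX_{i1}$ at the sample points, where $X_{i1}$ is the first feature of subject $i$, and let $\hat\eta=0$ elsewhere. Although $\hat\eta\to0$ uniformly, $\tilde\theta_1-\theta_1^*$ has exact order $n^{-1/4}$. This adapts the overfitting example of \citet{chernozhukov2018double}.

\paragraph{Scenario 2: several optimal policies.}
Take $d=2$, $\hat\eta=0$ and a large fixed $\tau$. Let $\bX$ be uniform on four points, with $b=1$ at $(0,\pm1)$ and $b=-1$ at $(\pm1,0)$. There are two nondegenerate maximizers with different values of $\theta_1$, and $\tilde\theta_1$ cannot converge to both.

\paragraph{Scenario 3: strongly correlated features.}
Take $\tau=1/2$, $\hat\eta=0$ and
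\[
\omega=(\log n)^{1/3},\qquad d=\lfloor n^{1/3}/\omega\rfloor,\qquad\varepsilon=\omega/\sqrt n.
\]
Put $y=\theta_2+\dots+\theta_d$ and $\mathsf D_yf(x)=f(x+y)-2f(x)+f(x-y)$, and define
\[
F=\mathsf D_y\tanh(\theta_0+\theta_1)-\mathsf D_y\tanh(\theta_0-\theta_1),\qquad G=\mathsf D_y^2\tanh(\theta_0).
\]
With probability $1/2$ let $\bX=\bU$. Otherwise let $\bX$ be uniform on the 15 points $(x_1,x_2,\dots,x_2)$ with $x_1\in\{0,\pm1\}$ and $x_2\in\{0,\pm1,\pm2\}$. Set $b=1$ off these points. Since $F$ and $G$ are linear combinations of the functions $\tanh(\theta_0+x_1\theta_1+x_2y)$, we can choose values $b=O(d^{-1/2})$ at the 15 points so that
\begin{equation}\label{equ:V3}
2V(\btheta)=V_U(\btheta)+d^{-1/2}(F-G)+\varepsilon\tanh(\theta_0+y).
\end{equation}
The coefficients $\theta^*_2,\dots,\theta^*_d$ are too small to be selected. Through $F$, their sum moves $\theta_1^*$ away from zero by at least a multiple of $\sqrt{\omega/n}$, whereas $\tilde\theta_1=O_{\bbP}(n^{-1/2})$.

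\section{Discussion}\label{sec:discussion}

The proof uses two features of the policy problem. The loss is a smooth function of finitely many linear indices and nuisance values, and its mean is free of the nuisance. The second feature depends on knowing the behavior policy, so observational data would need a further argument. The sample loss never has to be convex, and its Hessian never has to be positive semidefinite.

Like the theorem of GLZ, Theorem~\ref{thm:main} concerns the estimator of Section~\ref{sec:method} at a fixed horizon. It does not cover the normalized weights, numerical derivatives, cross-validation or bootstrap of their implementation. Proposition~\ref{prp:counter} shows that none of Assumptions~\ref{asp:complex}--\ref{asp:design} can simply be removed, but we do not claim that they are the weakest possible.

\appendix
\section{Theoretical Proofs}\label{sec:proofs}

Throughout, $n$ is large. The letters $c$ and $C$ denote positive constants that depend only on $T$, $\tau$ and the constants in the assumptions. The constant hidden in $\lesssim$ may also depend on the upper bound for $\lambda_{\bw}/\lambda$. Put $\gamma=\sqrt s\,\lambda_{\btheta}$. Assumption~\ref{asp:rate} gives
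\[
\sqrt n\,\gamma^2\to0\qquad\text{and}\qquad\sqrt s\,\gamma\to0.
\]
Both $\btheta^*$ and $\bv^*$ have at most $s$ nonzero entries. For any such vector $\bx$, splitting $\bh$ along the support of $\bx$ shows that
\begin{equation}\label{equ:sparse}
\norm{\bx+\bh}_1-\norm{\bx}_1\ge\norm{\bh}_1-2\sqrt s\,\norm{\bh}_2.
\end{equation}

\subsection{Derivatives of the Loss Function}

Given $\bD$, the loss is a function of
\[
\bg=(\theta_0+\bxi^\top\bX_t)_t\in\bbR^T\qquad\text{and}\qquad\bq=(\eta_t(\bX_t,a))_{t,a}\in[-r,r]^{2T}.
\]
It is a polynomial, with bounded coefficients, in $\bq$ and in logistic functions of the $g_t$. Hence it and its partial derivatives in $(\bg,\bq)$ up to order three are bounded by $C$. In particular, \eqref{equ:unbiased} may be differentiated under the expectation.

On the ball $\Xi=\{\bxi:\norm{\bxi}_2^2\le1-u^2/4\}$, the first three derivatives of $(1-\norm{\bxi}_2^2)^{1/2}$ have Euclidean operator norm at most $C$. By the chain rule, for $\bxi\in\Xi$ and $k=1,2,3$,
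\begin{equation}\label{equ:chain}
\bigl|\nabla^kl(\btheta(\bxi),\beeta)[\bh_1,\dots,\bh_k]\bigr|\le C\prod_{i=1}^kB(\bh_i),\qquad B(\bh):=\norm{\bh}_2+\sum_t\abs{\bh^\top\bX_t}.
\end{equation}

Let $L(\bxi)=-V(\btheta(\bxi))$. The point $\bxi^*$ is an interior minimizer, so $\nabla L(\bxi^*)=\bzero$, and Assumption~\ref{asp:concave} gives $\Ib^*=\nabla^2L(\bxi^*)\succeq\kappa\,\Id$. Let $\be_1,\dots,\be_d$ be the coordinate vectors. By definition $\Ib^*\bv^*=I_j^*\be_j$, and therefore
\begin{equation}\label{equ:info}
\kappa\le\kappa\norm{\bv^*}_2^2\le\bv^{*\top}\Ib^*\bv^*=I_j^*\le\Ib^*_{jj}\le C.
\end{equation}
With Assumption~\ref{asp:bound}, this shows that $B(\ba)\le C$ for all $\ba$ in $\cE:=\{\be_1,\dots,\be_d,\bv^*\}$.

We measure errors in the norms
\[
\norm{\bh}_I=(\bh^\top\Ib^*\bh)^{1/2},\qquad\norm{\bh}_*=\norm{\bh}_I+\norm{\bh}_1/\sqrt s.
\]
We have $\norm{\bh}_2\le C\norm{\bh}_I$, so Assumption~\ref{asp:design} gives $\bbE B(\bh)^2\le C\norm{\bh}_*^2$. By \eqref{equ:chain} and the Cauchy--Schwarz inequality,
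\begin{equation}\label{equ:third}
\bigl|\nabla^3L(\bxi)[\ba,\bh,\bh']\bigr|\le C\norm{\bh}_*\norm{\bh'}_*\qquad(\bxi\in\Xi,\ \ba\in\cE).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

We use four standard inequalities. The second is due to \citet[Corollary~4]{maurer2016}; for the others see \citet{boucheron2013}. All $\epsilon_i$ and $\epsilon_{ik}$ are independent random signs.
\begin{enumerate}[label=(\roman*)]
\item For a bounded class of functions $\varphi$, $\bbE\sup_\varphi(P_n-P)\varphi\le\frac2n\bbE\sup_\varphi\sum_i\epsilon_i\varphi(\bD_i)$.
\item If $f_1,\dots,f_n:\bbR^p\to\bbR$ are $b$-Lipschitz in the Euclidean norm and $(\bx_1,\dots,\bx_n)$ ranges over a subset of $(\bbR^p)^n$, then $\bbE\sup\sum_i\epsilon_if_i(\bx_i)\le\sqrt2\,b\,\bbE\sup\sum_{i,k}\epsilon_{ik}x_{ik}$.
\item If $\bx_1,\dots,\bx_n\in[-b,b]^p$, then $\bbE\norm{\sum_i\epsilon_i\bx_i}_\infty\le b\sqrt{2n\log(2p)}$.
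\item If changing one $\bD_i$ changes $Z$ by at most $b/n$, then $\bbP(Z>\bbE Z+y)\le\exp(-2ny^2/b^2)$ for $y>0$.
\end{enumerate}

Let $\partial$ denote either the identity or a directional derivative of order one or two in the unconstrained variable $\btheta\in\bbR^{d+1}$, with directions chosen from $(1,\bzero)$ and $(0,\ba)$, $\ba\in\cE$.

\begin{lem}[Concentration]\label{lem:conc}
Under Assumptions~\ref{asp:ign}--\ref{asp:complex}, there is a constant $C_0$ such that, for each $x\ge1$, with probability at least $1-d^{-x}$,
\begin{equation}\label{equ:conc}
\abs{(P_n-P)\,\partial l(\btheta,\beeta)}\le C_0\,x\lambda\,(1+\norm{\btheta-\btheta^*}_1)\qquad\text{for all }\partial,\ \norm{\btheta}_2\le1,\ \beeta\in\cF_n.
\end{equation}
Moreover,
\begin{equation}\label{equ:plugin}
\bv^{*\top}\{\nabla\ell(\btheta^*,\hat\beeta)-\nabla\ell(\btheta^*,\bar\beeta)\}=o_{\bbP}(n^{-1/2}).
\end{equation}
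\end{lem}

\begin{proof}
Let $\varphi(\btheta,\beeta)$ be bounded by $C$ and, given $\bD$, a $C$-Lipschitz function of $(\bg,\bq)$. Truncating $\bq$ extends it to a Lipschitz function on $\bbR^{3T}$. Let $Z_m$ be the supremum of $(P_n-P)\varphi$ over $\norm{\btheta-\btheta^*}_1\le m$ and $\beeta\in\cF_n$. Apply (i), and then (ii) conditionally on the data. Bound the resulting supremum by the sum of the suprema for the $3T$ coordinates of $(\bg,\bq)$. Subtracting from each coordinate its value at $(\btheta^*,\bar\beeta)$ does not change the expectations. Hence, by (iii),
\begin{equation}\label{equ:mean}
\bbE Z_m\le\frac{Cm}n\sum_t\bbE\Bigl\|\sum_i\epsilon_i(1,\bX_{i,t})\Bigr\|_\infty+\frac{C\fR_n}{\sqrt n}\le Cm\lambda+\frac{C\fR_n}{\sqrt n}.
\end{equation}

Take $\varphi=\pm\partial l$ and $m\in\{1,\dots,2d\}$, which makes at most $d^8$ choices. For each of them, \eqref{equ:mean} and (iv) give $Z_m\le C_0xm\lambda$ outside an event of probability $d^{-9x}$, provided $C_0$ is large. Since $\norm{\btheta-\btheta^*}_1\le2d$ on the unit ball, a union bound proves \eqref{equ:conc}.

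Now take $m=0$ and $\varphi=\pm\bv^{*\top}\{\nabla l(\btheta^*,\beeta)-\nabla l(\btheta^*,\bar\beeta)\}$. Then $P\varphi=0$ by \eqref{equ:unbiased}, and $Z_0\ge0$ because $\bar\beeta\in\cF_n$. So \eqref{equ:plugin} follows from \eqref{equ:mean} and Markov's inequality.
\end{proof}

We suppose that $d\to\infty$, and treat bounded $d$ at the end. Let $\Omega_n$ be the event that \eqref{equ:conc} holds with $x=1$, that $\hat\beeta\in\cF_n$, and that $\norm{\hat\btheta}_2=1$. Then $\bbP(\Omega_n)\to1$, and we argue deterministically on $\Omega_n$.

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
We show that on $\Omega_n$
\begin{equation}\label{equ:rate}
\hat\bxi\in\Xi,\qquad\hat\btheta=\btheta(\hat\bxi),\qquad\norm{\bDelta}_*\le C\gamma.
\end{equation}
For every $\btheta$ in the unit ball,
\begin{equation}\label{equ:incr}
\bigl|(P_n-P)\{l(\btheta,\hat\beeta)-l(\btheta^*,\hat\beeta)\}\bigr|\le3C_0\lambda\norm{\btheta-\btheta^*}_1.
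\end{equation}
Indeed, if $\norm{\btheta-\btheta^*}_1\le1$, integrate \eqref{equ:conc} for first derivatives along the segment from $\btheta^*$ to $\btheta$. Otherwise apply \eqref{equ:conc} to $l$ itself at the two endpoints.

Put $\bdelta=\hat\btheta-\btheta^*$ and $\Gamma=V(\btheta^*)-V(\hat\btheta)\ge0$. Compare the objective \eqref{equ:lasso} at $\hat\btheta$ and at $\btheta^*$. If $M\ge6C_0$, then \eqref{equ:unbiased}, \eqref{equ:sparse} and \eqref{equ:incr} give
\begin{equation}\label{equ:basic}
\Gamma+\tfrac12\lambda_{\btheta}\norm{\bdelta}_1\le2\gamma\norm{\bdelta}_2.
\end{equation}
Thus $\Gamma\le4\gamma\to0$, and $\norm{\bdelta}_2\le\min(u/2,R_0)$ by Assumption~\ref{asp:sep}. This proves the first two claims in \eqref{equ:rate}, and Assumption~\ref{asp:concave} now gives $\norm{\bdelta}_2\le C\norm{\bDelta}_2\le C\sqrt\Gamma$. Substituting in \eqref{equ:basic}, we get $\Gamma\le C\gamma^2$ and $\norm{\bDelta}_1\le C\sqrt s\,\gamma$. Finally, Taylor's formula for $L$ and \eqref{equ:third} give
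\[
\norm{\bDelta}_I^2\le2\Gamma+C\norm{\bDelta}_1\norm{\bDelta}_*^2.
\]
Hence $\norm{\bDelta}_*^2\le C\gamma^2+C\sqrt s\,\gamma\norm{\bDelta}_*^2$, and the last term is absorbed on the left.
\end{proof}

We can now state the Hessian bound on which the rest of the proof rests. Let $\Jb(\bxi)=\nabla^2\ell(\btheta(\bxi),\hat\beeta)$. There is a constant $C_1$, independent of the tuning parameters, such that on $\Omega_n$, for all $\bxi$ on the segment from $\bxi^*$ to $\hat\bxi$,
\begin{equation}\label{equ:key}
\bigl|\ba^\top\{\Jb(\bxi)-\Ib^*\}\bh\bigr|\le C_1\gamma\norm{\bh}_*\qquad(\ba\in\cE,\ \bh\in\bbR^d).
\end{equation}
To see this, note that a first or second derivative of $l$ along the sphere, in directions from $\cE$, is a linear combination of at most five functions $\partial l$. The coefficients do not depend on $\bD$, and they are bounded because $\norm{\bv^*}_2\le C$. On the segment, $\norm{\btheta(\bxi)-\btheta^*}_1\le C\norm{\bDelta}_1\le1$. So \eqref{equ:conc} and \eqref{equ:unbiased} give
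\begin{equation}\label{equ:noise}
\norm{\nabla\ell(\btheta^*,\hat\beeta)}_\infty\le C\lambda,\qquad\norm{\{\Jb(\bxi)-\nabla^2L(\bxi)\}\ba}_\infty\le C\lambda.
\end{equation}
By \eqref{equ:noise} and \eqref{equ:third}, the left side of \eqref{equ:key} is at most $C\lambda\norm{\bh}_1+C\norm{\bDelta}_*\norm{\bh}_*$. Together with \eqref{equ:rate}, this proves \eqref{equ:key}. From now on we require $M\ge\max(6C_0,3C_1)$.

The bound \eqref{equ:key} does not show that $\bv^*$ is feasible in \eqref{equ:dantzig}, so we cannot assume that $\norm{\hat\bv}_1\le\norm{\bv^*}_1$. We construct a feasible point near $\bv^*$ instead.

\begin{lem}[The Dantzig direction]\label{lem:dantzig}
Under the conditions of Theorem~\ref{thm:main}, on $\Omega_n$ the program \eqref{equ:dantzig} is feasible and every solution satisfies $\norm{\hat\bv-\bv^*}_*\lesssim\gamma$.
\end{lem}

\begin{proof}
If $h_j=0$, then $\bh^\top\Ib^*\bv^*=0$. Taking $\ba=\bv^*$ and $\ba=\be_k$ in \eqref{equ:key} therefore gives
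\begin{equation}\label{equ:two}
\abs{\bh^\top\hat\Jb\bv^*}\le C_1\gamma\norm{\bh}_*,\qquad\bh^\top\hat\Jb\bh\ge\norm{\bh}_I^2-C_1\gamma\norm{\bh}_1\norm{\bh}_*.
\end{equation}

Let $\bv^\circ=\bv^*+\bh$ minimize $\frac12\bv^\top\hat\Jb\bv+\lambda_{\bw}\norm{\bv}_1$ over the compact set $\{\bv:v_j=1,\ \norm{\bv-\bv^*}_1\le1\}$. Comparing with $\bv^*$ and using \eqref{equ:sparse} and \eqref{equ:two}, we obtain
\begin{equation}\label{equ:aux}
\tfrac12\norm{\bh}_I^2+\lambda_{\bw}\norm{\bh}_1\le\tfrac32C_1\bigl(\gamma\norm{\bh}_I+\lambda_{\btheta}\norm{\bh}_1\bigr)+2\sqrt s\,\lambda_{\bw}\norm{\bh}_2.
\end{equation}
Since $\lambda_{\bw}\ge3C_1\lambda_{\btheta}$, this gives $\norm{\bh}_I^2+\lambda_{\bw}\norm{\bh}_1\lesssim\gamma\norm{\bh}_I$. Hence $\norm{\bh}_I\lesssim\gamma$ and $\norm{\bh}_1\lesssim\sqrt s\,\gamma\to0$. The constraint $\norm{\bh}_1\le1$ is thus inactive, and perturbing a coordinate $k\ne j$ shows that $\abs{(\hat\Jb\bv^\circ)_k}\le\lambda_{\bw}$. So $\bv^\circ$ is feasible in \eqref{equ:dantzig}.

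Now let $\bh=\hat\bv-\bv^*$. We have $\norm{\hat\bv}_1-\norm{\bv^*}_1\le\norm{\bv^\circ-\bv^*}_1\lesssim\sqrt s\,\gamma$, so \eqref{equ:sparse} gives $\norm{\bh}_*\lesssim\gamma+\norm{\bh}_I$. Feasibility of $\hat\bv$ gives $\abs{\bh^\top\hat\Jb\hat\bv}\le\lambda_{\bw}\norm{\bh}_1\lesssim\gamma\norm{\bh}_*$. Writing $\bh^\top\hat\Jb\bh=\bh^\top\hat\Jb\hat\bv-\bh^\top\hat\Jb\bv^*$ in \eqref{equ:two}, we conclude that
\[
\norm{\bh}_*^2\lesssim\gamma^2+\norm{\bh}_I^2\lesssim\gamma^2+\gamma\norm{\bh}_*+\sqrt s\,\gamma\norm{\bh}_*^2.
\]
As $\sqrt s\,\gamma\to0$, it follows that $\norm{\bh}_*\lesssim\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\Omega_n$, and put $\bh=\hat\bv-\bv^*$ and $\bm S=\nabla\ell(\btheta^*,\hat\beeta)$. Since $\norm{\bh}_1\le1$, inequality \eqref{equ:key} also holds for $\ba=\hat\bv$, with constant $2C_1$. As $\norm{\be_j}_*\le C$,
\begin{equation}\label{equ:Ihat}
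\abs{\hat I_j-I_j^*}\le\abs{\hat\bv^\top(\hat\Jb-\Ib^*)\be_j}+\norm{\bh}_I\norm{\be_j}_I\lesssim\gamma.
\end{equation}
Let $\bar\Jb=\int_0^1\Jb(\bxi^*+t\bDelta)\,dt$, so that $\nabla\ell(\hat\btheta,\hat\beeta)=\bm S+\bar\Jb\bDelta$. The definition of $\tilde\theta_j$ gives the identity
\[
\hat I_j(\tilde\theta_j-\theta_j^*)+\bv^{*\top}\bm S=-\bh^\top\bm S+\hat\bv^\top(\hat\Jb-\bar\Jb)\bDelta-(\hat\Jb\hat\bv)_{-j}^\top\bDelta_{-j}.
\]
By \eqref{equ:noise}, \eqref{equ:key} and \eqref{equ:dantzig}, the three terms on the right are bounded in absolute value by $C\lambda\norm{\bh}_1$, $4C_1\gamma\norm{\bDelta}_*$ and $\lambda_{\bw}\norm{\bDelta}_1$. Each of these is $O(\gamma^2)=o(n^{-1/2})$. With \eqref{equ:plugin}, we obtain
\[
\sqrt n\,\hat I_j(\tilde\theta_j-\theta_j^*)=-\sqrt n\,P_n\{\bv^{*\top}\nabla l(\btheta^*,\bar\beeta)\}+o_{\bbP}(1).
\]
The summands on the right are independent, have mean zero, and are bounded by \eqref{equ:chain}. Their variance is $\sigma_j^*\ge c$. The Lindeberg theorem applies, and $\hat I_j/I_j^*\to1$ in probability by \eqref{equ:info} and \eqref{equ:Ihat}. This proves \eqref{equ:clt} when $d\to\infty$.

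If $d$ is bounded, define $\Omega_n$ with an arbitrary fixed $x$, and let the constants depend on $x$. The size of $M$ was used only in \eqref{equ:basic} and \eqref{equ:aux}, to move a term $O(\lambda)\norm{\cdot}_1$ to the left. That term is now $O(\lambda)\norm{\cdot}_2$ and can stay on the right. All the rates therefore hold with probability at least $1-2^{-x}-o(1)$. Since $x$ is arbitrary, Lemma~\ref{lem:rate} and \eqref{equ:clt} follow. In general, every subsequence has a further subsequence along which $d$ is bounded or tends to infinity, and this completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:counter}}

This subsection is not needed for Theorem~\ref{thm:main}. Let $\be_0=(1,\bzero)\in\bbR^{d+1}$. The identity
\begin{equation}\label{equ:tanh}
\tanh(x+y)+\tanh(x-y)=\frac{2\sinh2x}{\cosh2x+\cosh2y}
\end{equation}
and the symmetry of $\bU$ give $V_U(\btheta)\le\max(\tanh\theta_0,0)$. Hence, on the unit ball,
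\begin{equation}\label{equ:VU}
V_U(\be_0)-V_U(\btheta)\ge c(1-\theta_0),\qquad1-\theta_0\ge\tfrac12\norm{\btheta-\be_0}_2^2.
\end{equation}
Also $\nabla^2V_U(\be_0)=-\alpha\,\Id$, where $\alpha=\tanh'(1)-\tanh''(1)/3>0$. The first three assumptions hold in every scenario by construction. Assumption~\ref{asp:design} holds in Scenarios~1 and~2 because $d=2$. Assumption~\ref{asp:complex} holds in Scenarios~2 and~3 with $\cF_n=\{0\}$.

\paragraph{Scenario 1.}
By \eqref{equ:VU}, $\btheta^*=\be_0$ and Assumptions~\ref{asp:concave} and~\ref{asp:sep} hold. We have $\Ib^*=\alpha\,\Id$, $\bSigma^*=\tanh'(1)^2\,\Id/3$ and $\sup\abs{\hat\eta}\le n^{-1/4}$, so Assumptions~\ref{asp:bound}, \ref{asp:rate} and~\ref{asp:sigma} hold too. By \eqref{equ:onestage},
\[
\ell(\btheta,\hat\eta)=-P_nA-P_n\{(1-n^{-1/4}X_1)\tanh(\theta_0+\bxi^\top\bX)\}.
\]
This converges in probability to $-V$, uniformly together with two derivatives, so $\hat\btheta\to\be_0$. Near $\be_0$ the penalized loss is strictly decreasing in $\theta_0$. Thus $\norm{\hat\btheta}_2=1$ with probability tending to one.

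Optimality along the sphere gives $\nabla\ell(\hat\btheta,\hat\eta)=O_{\bbP}(\lambda_{\btheta})=O_{\bbP}(n^{-1/2})$, whereas
\[
\nabla\ell(\be_0,\hat\eta)=n^{-1/4}\tanh'(1)\,\be_1/3+O_{\bbP}(n^{-1/2}).
\]
The difference of these gradients is $\{\alpha\,\Id+o_{\bbP}(1)\}\hat\bxi$. Hence $n^{1/4}\hat\theta_1\to-\tanh'(1)/(3\alpha)\ne0$ in probability. Moreover $\abs{\hat v_2}\le\abs{\hat\Jb_{12}/\hat\Jb_{22}}\to0$ and $\hat I_1\to\alpha$. The one-step correction is therefore $O_{\bbP}(n^{-1/2})$, and \eqref{equ:clt} fails.

\paragraph{Scenario 2.}
Here
\[
4V(\btheta)=\psi(\theta_0+\theta_2)+\psi(\theta_0-\theta_2)-\psi(\theta_0+\theta_1)-\psi(\theta_0-\theta_1).
\]
As $\tau\to\infty$, the function $16\tau^3V$ converges to $\theta_0(\theta_1^2-\theta_2^2)$, uniformly on the ball together with two derivatives. This cubic has the maximizers $(1,\pm\sqrt2,0)/\sqrt3$ and $(-1,0,\pm\sqrt2)/\sqrt3$. At each of them its radial derivative is positive and its Hessian along the sphere is negative definite. For large fixed $\tau$, every maximizer of $V$ is close to one of these points and shares both properties. It therefore lies on the sphere and satisfies Assumptions~\ref{asp:bound}--\ref{asp:concave}. By uniform convergence of the loss and its gradient, $\hat\btheta$ approaches the set of maximizers and lies on the sphere with probability tending to one.

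At a maximizer, $\nabla l$ has mean zero and is a nonzero multiple of $\bX-\bxi^*/\theta_0^*$. The four support points are not collinear, so Assumption~\ref{asp:sigma} holds. Finally, $V$ is invariant under $\btheta\mapsto(-\theta_0,\theta_2,\theta_1)$ and under $\theta_1\mapsto-\theta_1$. So it has two maximizers with opposite nonzero values of $\theta_1$. Either may be called $\btheta^*$, and \eqref{equ:clt} fails for at least one of them.

\paragraph{Scenario 3.}
The sequences were chosen so that
\[
d\log d/\sqrt n\to0,\qquad\varepsilon=o(\lambda),\qquad d^{3/2}\varepsilon\to0,\qquad\sqrt n\,d^{3/2}\varepsilon^2\sim\sqrt\omega\to\infty.
\]
Since $s\le2d$, Assumption~\ref{asp:rate} holds.

We first locate $\btheta^*$. Put $p=\cosh2y-1$ and $k=1+\cosh2\theta_0\in[2,5]$. From $\mathsf D_y^2=\mathsf D_{2y}-4\mathsf D_y$ and \eqref{equ:tanh},
\[
G=\frac{4p^2(6-k+3p)\tanh\theta_0}{(k+p)(k+4p+2p^2)}.
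\]
For $\theta_0\ge1/2$ we thus have $G\ge c\min(y^4,1)$. Also $\abs F\le C\abs{\theta_1}\min(y^2,1)$, so $F-G\le C\theta_1^2\le2C(1-\theta_0)$. For $\theta_0<1/2$, boundedness gives $F-G\le C(1-\theta_0)$. By \eqref{equ:V3} and \eqref{equ:VU},
\begin{equation}\label{equ:growth3}
V(\be_0)-V(\btheta)\ge c(1-\theta_0)-\varepsilon\norm{\btheta-\be_0}_1
\end{equation}
on the unit ball. For a large constant $C_2$, the right side is at least $\frac c4\norm{\btheta-\be_0}_2^2$ outside
\[
\cN=\{\btheta:\norm{\btheta-\be_0}_2\le C_2\sqrt d\,\varepsilon\}.
\]
Hence $\btheta^*\in\cN$. On $\cN$ we have $\norm{\bxi}_1=O(d\varepsilon)=o(1)$ and $\partial V/\partial\theta_0>0$, so $\btheta^*$ is a unit vector.

Next we check the remaining assumptions. On the part of the sphere in $\cN$, the absolute row sums of $2\nabla^2V+\alpha\,\Id$ tend to zero uniformly. We verify this for each term of \eqref{equ:V3}.
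\begin{itemize}
\item The function $V_U$ is even in each coordinate of $\bxi$, so an off-diagonal Hessian entry in column $m$ is $O(\abs{\theta_m})$. The diagonal entries are $-\alpha+O(\norm{\bxi}_1)$. The contribution is $O(d\varepsilon)$.
\item The function $F-G$ has zero Hessian at $\be_0$ and bounded third partial derivatives. The contribution is $O(d\cdot d^{-1/2}\cdot d\varepsilon)=O(d^{3/2}\varepsilon)$.
\item The last term contributes $O(d\varepsilon)$.
\end{itemize}
So $V$ is strongly concave in $\bxi$ there. Outside $\cN$ we have $\norm{\btheta-\btheta^*}_2\le2\norm{\btheta-\be_0}_2$. It follows that $V(\btheta^*)-V(\btheta)\ge c\norm{\btheta-\btheta^*}_2^2$ on the whole sphere, which gives Assumptions~\ref{asp:concave} and~\ref{asp:sep}. The row sums also give $\norm{\bw^*}_1\to0$, hence Assumption~\ref{asp:bound}. Finally,
\[
\bh^\top\bSigma^*\bh=\bbE\bigl[b(\bX)^2\tanh'(\theta_0^*+\bxi^{*\top}\bX)^2\{\bh^\top(\bX-\bxi^*/\theta_0^*)\}^2\bigr].
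\]
The component $\bX=\bU$ contributes between $c\norm{\bh}_2^2$ and $C\norm{\bh}_2^2$. The 15 points contribute at most $C\norm{\bh}_2^2$, because $b^2=O(1/d)$ there. So Assumption~\ref{asp:sigma} holds, and the eigenvalues of $\bSigma^*$ are even bounded above.

We now bound $\abs{\theta_1^*}$ from below. We have $2\nabla V(\be_0)=\varepsilon\tanh'(1)(0,1,\dots,1)^\top$ and $\nabla V(\btheta^*)=\bzero$. By the row sum bound, $\theta_m^*=\varepsilon\{\tanh'(1)/\alpha+o(1)\}$ uniformly in $m\ge2$. Hence $y^*=\sum_{m\ge2}\theta_m^*$ has exact order $d\varepsilon$. Let $\bxi^\circ$ be $\bxi^*$ with its first coordinate replaced by zero. Every term of \eqref{equ:V3} except $F$ is even in $\theta_1$, so
\[
\nabla_1V(\btheta(\bxi^\circ))=d^{-1/2}y^{*2}\{\tanh'''(1)+o(1)\},\qquad\tanh'''(1)\ne0.
\]
Since $\nabla_1V(\btheta^*)=0$ and $\nabla^2_{11}V$ is bounded, $\abs{\theta_1^*}\ge c\,d^{3/2}\varepsilon^2$. Thus $\sqrt n\,\abs{\theta_1^*}\to\infty$.

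It remains to compute the estimator. The proofs of \eqref{equ:conc} and \eqref{equ:incr} apply unchanged with center $\be_0$ in place of $\btheta^*$. By \eqref{equ:growth3}, with probability tending to one, the penalized loss at every $\btheta$ exceeds that at $\be_0$ by at least
\[
\{c-o(1)\}(1-\theta_0)+(\lambda_{\btheta}-3C_0\lambda-\varepsilon)\norm{\bxi}_1.
\]
This is positive for $\btheta\ne\be_0$, so $\hat\btheta=\be_0$. At $\be_0$ we have $\nabla_1V=0$ and $\nabla^2_{1m}V=0$ for $m\ge2$. By \eqref{equ:conc}, $\be_1$ is then feasible in \eqref{equ:dantzig}, so $\hat\bv=\be_1$. Therefore
\[
\tilde\theta_1=-\nabla_1\ell(\be_0,0)/\nabla^2_{11}\ell(\be_0,0)=O_{\bbP}(n^{-1/2}).
\]
Since $I_1^*$ and $\sigma_1^*$ have order one, the statistic in \eqref{equ:clt} diverges in probability. \qed

\end{document}
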